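# Finding All ε-Good Arms for Some ε

Claude

*Autonomous unpublished manuscript*

## Abstract

No bounded number of samples identifies the ε-good arms of every stochastic bandit, because a mean can lie arbitrarily close to the threshold. The standard remedy accepts any set between the $\epsilon$-good and the $(\epsilon+\gamma)$-good arms. Such a set may contain one arm and omit a better one. We ask what it costs to return instead the *exact* set of $x$-good arms, for some $x\in[\epsilon,\epsilon+\gamma]$ chosen by the algorithm. With $n$ arms and no assumption on their means, the minimax sample complexity is $(\kappa+o(1))\,n^2\gamma^{-2}\log(1/\delta)$, where $\kappa=4-2\sqrt2\,\pi\cot(\pi/\sqrt2)\approx10.76$. If $x$ must also be reported, $\kappa n^2$ becomes $2\pi^2n^2$ when the best mean is known and $\frac8{27}n^3$ when it is not. These constants hold as $n\to\infty$ and $\delta\to0$ at any relative rate. With only $r$ rounds of sampling, the exponent $2$ in the first result becomes $2+1/(2^r-1)$.

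## 1 Introduction

Given $n$ arms whose largest mean is $\mu_1$, the ALL-ε problem of Mason, Jain, Tripathy and Nowak [1] asks for $G_\epsilon=\{i:\mu_i\ge\mu_1-\epsilon\}$. Its cost diverges as a mean approaches $\mu_1-\epsilon$. Mason et al. therefore allow a slack $\gamma$ and accept any $\widehat G$ with $G_\epsilon\subset\widehat G\subset G_{\epsilon+\gamma}$. About $n\gamma^{-2}\log(n/\delta)$ samples then suffice on every instance. However, $\widehat G$ need not be the set of good arms for any tolerance.

We ask whether the slack can be spent on the tolerance instead. *How many samples does it take to return $G_x$ exactly, for some $x\in[\epsilon,\epsilon+\gamma]$? How many does it take to say which $x$ it was?*

**An Exact and Gap-Free Objective.** A laboratory that shortlists compounds is usually indifferent between nearby values of $\epsilon$. It may still have to show that every compound it kept is more potent than every compound it dropped. A set between $G_\epsilon$ and $G_{\epsilon+\gamma}$ has this property precisely when it equals some $G_x$.

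This goal is attainable without gap assumptions, since $n$ means always leave a hole of length about $\gamma/n$ in an interval of length $\gamma$. Estimating every mean to that accuracy finds the hole with $O(n^3\gamma^{-2}\log(n/\delta))$ samples. We show that adaptive sampling saves a factor of $n$ when only the set is wanted, and at most a logarithm when $x$ is wanted too.

### 1.1 Problem Statement and Notation

Each arm $i\in[n]$ yields independent $1$-sub-Gaussian rewards with an arbitrary unknown mean $\mu_i$. Ties are allowed. Let $\mu_1=\max_i\mu_i$, $\Delta_i=\mu_1-\mu_i$ and $G_x=\{i:\Delta_i\le x\}$. Throughout,
$$n\ge4,\qquad 0<\gamma\le\min\{\epsilon,1\},\qquad W=[\epsilon,\epsilon+\gamma],\qquad \delta\le1/16,\qquad L=\log(1/\delta).$$

**Definition 1 (SOME-ε).** Return a set $\widehat G$ that equals $G_x$ for some $x\in W$.

**Definition 2 (NAME-ε).** Return a number $\widehat x\in W$ and the set $G_{\widehat x}$.

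An algorithm is *δ-PAC* if, on every instance, it stops almost surely and is correct with probability at least $1-\delta$. Let $\tau$ be its number of pulls. We write $\mathcal T_{\rm some}$ and $\mathcal T_{\rm name}$ for the infimum, over δ-PAC algorithms, of the worst-case value of $\mathbb E\tau$. We write $\mathcal T_{\rm known}$ for the same quantity in NAME-ε when the algorithm is told the value $\mu_1$.

**Notation:** Constants $c,C$ are universal, and $C_\eta$ depends only on a tuning parameter $\eta$. They may change between occurrences. To *measure an arm to accuracy $\zeta$ at risk $p$* is to average $\lceil2\zeta^{-2}\log(2/p)\rceil$ fresh pulls. The result is *accurate*, meaning within $\zeta$ of the mean, with probability at least $1-p$. Finally,
$$\kappa=4\sum_{j\ge1}\frac1{j^2-1/2}=4-2\sqrt2\,\pi\cot\frac{\pi}{\sqrt2}.$$

### 1.2 Contributions and Summary of Main Results

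**Theorem 1.1.** *As $n\to\infty$ and $\delta\to0$ at any relative rate, uniformly in $\epsilon$ and $\gamma$,*
$$\mathcal T_{\rm some}\sim\kappa\,\frac{n^2L}{\gamma^2},\qquad \mathcal T_{\rm known}\sim2\pi^2\,\frac{n^2L}{\gamma^2},\qquad \mathcal T_{\rm name}\sim\frac8{27}\,\frac{n^3L}{\gamma^2}.$$
*For every $n\ge4$ and $\delta\le1/16$, each formula is correct up to universal constant factors.*

This follows from Theorems 2.1, 3.2, 4.1 and 4.2. For the first claim, take the limit and then let $\eta\to0$. For the second, fix $\eta=1/32$. We highlight three findings.

- Evenly spaced means are asymptotically the hardest case of SOME-ε, including the constant.
- Not knowing the best mean is asymptotically free for SOME-ε, but costs a factor of order $n$ for NAME-ε. This separates relative from absolute thresholds polynomially in the worst case.
- For fixed $\delta$, solving SOME-ε with $n^2\gamma^{-2}\operatorname{polylog}n$ samples takes $(1+o(1))\log_2\log_2n$ rounds (Theorem 5.1). The slack objective of [1] needs one round.

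### 1.3 Connections to prior work

**All ε-good arms.** The bounds of [1], and the asymptotically optimal method of Al Marjani, Kocák and Garivier [2], concern a fixed $\epsilon$. Their guarantees for exact recovery necessarily depend on gaps. Our NAME-ε algorithm borrows an idea from FAREAST [1]: find a near-best arm at constant confidence, then sample that arm alone to bound $\mu_1$ from below.

**Choosing among answers.** Degenne and Koolen [3] determine the optimal limit of $\mathbb E\tau/L$ on each fixed instance of a problem with finitely many answers, several of which may be correct. SOME-ε is such a problem, but their result neither identifies its worst case nor applies when $n$ grows with $1/\delta$. We adapt their mixture argument, using periodic alternatives to make it uniform in $n$. The MaxGap bandit [4] also lets the data choose a cut. It demands the largest gap, and so has unbounded worst-case cost. Proposing an answer cheaply and then verifying it follows Karnin [5].

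**Fairness and replicability.** Joseph et al. [6] forbid favoring a worse arm at any time during sampling. They show, with nearly evenly spaced means, that nontrivial regret then takes order $n^3$ steps. We constrain only the output. Random thresholds are standard in replicable learning [7], and Hopkins et al. [8] test $n$ coins replicably with a number of flips that is quadratic in $n$ up to logarithms. An upper bound of that order for SOME-ε is within reach of those techniques, and we claim no novelty for the order alone.

**Polarization.** Ambrus, Ball and Erdélyi [9] showed that equally spaced points on a circle maximize the minimum of the inverse-square potential. Hardin, Kendall and Saff [10] extended this to convex decreasing potentials, which would give the existence of one cheap threshold. We need a sharp bound on the measure of cheap thresholds. We obtain it by the touching-parabola argument familiar from the Alexandrov–Bakelman–Pucci estimate.

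**Limited adaptivity.** Doubly exponential schedules go back to parallel selection [11] and appear in batched bandits [12]. Lower bounds that eliminate one round at a time were developed for best-arm identification in [13]. In our setting, the argument must cover every cut the algorithm might choose.

## 2 Lower Bound

**Theorem 2.1.** *(a) Every δ-PAC algorithm for SOME-ε, even one that is told $\mu_1$, has $\mathbb E\tau\ge(n-3)^2L/(30\gamma^2)$ on some Gaussian instance.*

*(b) For each $\eta>0$, if $\min\{n,L\}\ge C_\eta$, this bound improves to $(\kappa-\eta)n^2L/\gamma^2$. For NAME-ε with $\mu_1$ known, it improves to $(2\pi^2-\eta)n^2L/\gamma^2$.*

The hard instance is a ladder of means with spacing $g\approx\gamma/n$. To certify a cut, each arm must be separated from the nearest arm on the other side. The optimal allocation gives $2L/((j^2-\frac12)g^2)$ pulls to the $j$-th arm on either side, which sums to $\kappa L/g^2$. To certify a stated threshold, each arm must be separated from that threshold. This takes $2L/((j-\frac12)g)^2$ pulls, which sums to $2\pi^2L/g^2$. Appendix B shows that having about $n$ cuts to choose from gives no first-order saving.

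## 3 A Random-Threshold Algorithm for SOME-ε

Call a finite list of positive numbers *sparse* if, for every $j$ up to its length, its $j$ smallest entries sum to at least $j^2/2$. The extreme example is $\frac12,\frac32,\frac52,\dots$

Given finitely many real points, counted with multiplicity, call $y$ *$g$-spaced* if it is not one of them and, on each side of $y$, their distances from $y$ divided by $g$ form a sparse list.

**Lemma 3.1.** *(i) For any $m$ points, any $g>0$ and any bounded interval $I$, the $g$-spaced points of $I$ have measure at least $|I|-mg$.*

*(ii) A sparse list $D_1\le D_2\le\cdots$ satisfies $D_j\ge j/2$. It also satisfies $\sum_j\phi(D_j)\le\sum_{j\ge1}\phi(j-\frac12)$ for every nonnegative, decreasing, convex, differentiable $\phi$ on $[\frac12,\infty)$.*

So a random threshold has a constant chance of being almost as cheap as the midpoint between two steps of the ladder. Our algorithm DART (**D**raw **A** **R**andom **T**hreshold) recognizes such a threshold with a pilot whose cost does not depend on $\delta$. Only then does it pay for a verification.

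**Algorithm 1: DART.** The input is $\eta\in(0,1/32]$. Put $\zeta=\eta\gamma$, $L'=\log(4/\delta)$ and $f(D)=D^2+D-\frac14$. Choose $C_0=C_0(\eta)$ so that $4\sum_{j\ge1}\exp(-\frac12\eta^2C_0\sqrt{j/2})\le\eta^2$. Repeat the following trial, with fresh samples, until one returns.

1. *Screen.* Measure every arm to accuracy $\zeta$ at risk $\eta^2\delta/n^2$, obtaining $\widehat\mu_i$ and $\widehat\mu_*=\max_i\widehat\mu_i$. Set
$$\widehat G_0=\{i:\widehat\mu_*-\widehat\mu_i\le\epsilon+2\zeta\},\qquad A=\{i:\epsilon+2\zeta<\widehat\mu_*-\widehat\mu_i\le\epsilon+\gamma-2\zeta\}.$$
2. *Draw.* Choose $y$ uniformly from $[\widehat\mu_*-\epsilon-\gamma+6\zeta,\ \widehat\mu_*-\epsilon-6\zeta]$. If $A=\emptyset$, return $\widehat G_0$. Otherwise put $g=(1-13\eta)\gamma/|A|$ and $h=(1-3\eta)g$.
3. *Pilot.* Let $B=A$. For $k=\lceil\log_2|A|\rceil,\dots,1,0$:
   - abandon the trial if $|B|>2^{k+2}$;
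   - measure each $i\in B$ to accuracy $\eta2^{k-2}g$ at risk $\eta^24^{-k}/8$, storing the result in $\widetilde\mu_i$;
   - remove from $B$ the arms with $|\widetilde\mu_i-y|\ge2^{k-2}g$.
4. *Plan.* Let $S=\{i\in A:\widetilde\mu_i>y\}$ and $D_i=(1+\eta)|\widetilde\mu_i-y|/g$. Abandon the trial unless all of the following hold:
   - $B=\emptyset$;
   - the lists $(D_i)_{i\in S}$ and $(D_i)_{i\in A\setminus S}$ are sparse;
   - $\widehat\mu_i\ge y-\zeta$ on $S$, and $\widehat\mu_i\le y+\zeta$ on $A\setminus S$.
5. *Verify.* For $i\in A$, let $\overline\mu_i$ be the average of
$$t_i=\left\lceil\frac1{h^2}\left(\frac{2L'}{f(D_i)}+\frac{C_0}{D_i^{3/2}}\right)\right\rceil$$
fresh pulls. Return $\widehat G_0\cup S$ if $\overline\mu_i-\overline\mu_j\ge\sqrt{2L'(1/t_i+1/t_j)}$ for all $i\in S$ and $j\in A\setminus S$.

### 3.1 Theoretical guarantees

**Theorem 3.2.** *DART is δ-PAC for SOME-ε. On an instance with $b=|G_{\epsilon+\gamma}\setminus G_\epsilon|$,*
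$$\mathbb E\tau\le(1+C\eta)\,\kappa\,\frac{b^2L}{\gamma^2}+C_\eta\,\frac{b^2+n\log(n/\delta)}{\gamma^2}.$$
*When $\mu_1$ is known, a variant solves NAME-ε within the same bound, with $2\pi^2$ in place of $\kappa$.*

The algorithm does not need to know $b$. If at most $\sqrt n$ arms lie in the slack zone, it returns an exact set with $O(n\gamma^{-2}\log(n/\delta))$ samples, which is the order of the gap-free guarantee in [1]. The proofs for this section are in Appendix A.

## 4 The Cubic Cost of Naming ε

Once the set is known, naming $x$ might look like a small extra step. It turns out to be the dominant cost.

**Theorem 4.1.** *Let $a=\lfloor n/3\rfloor$. On some Gaussian instance, every δ-PAC algorithm for NAME-ε has*
$$\mathbb E\tau\ge\frac{2a(n-a-2)^2}{\gamma^2}\log\frac1{2.4\delta}.$$

Two thirds of the arms form a ladder, so $\mu_1$ must be located to within one step. The remaining third are tied for best, and each must be shown not to lie one step higher. This is the effect of the margin $\alpha_\epsilon$ in [1, Theorem 2.1], made to hold for every $x\in W$ at once.

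### 4.1 ZOOM and BRACKET

The matching algorithm first finds an interval that contains no mean. It then encloses $\mu_1$ in an interval of the same length.

**Algorithm 2: ZOOM.** The inputs are a margin $\eta\le1/4$, a risk $p$ and positive integers $m_1,\dots,m_r$. All arms start active, and $|I_0|=\gamma$. For $k=1,\dots,r$:

1. Measure each active arm to accuracy $\zeta_k=\eta|I_{k-1}|/m_k$ at risk $p$. If $k=1$, set $I_0=(\widehat\mu_*-\epsilon-\gamma,\ \widehat\mu_*-\epsilon)$, where $\widehat\mu_*$ is the largest estimate.
2. Cut $I_{k-1}$ into $m_k$ equal open pieces. Choose a piece containing the fewest of this round's estimates.
3. Keep active the arms whose estimates lie in that piece. Accept the active arms above it and reject those below it.
4. Let $I_k$ be the piece with $\zeta_k$ trimmed from each end.

We also use Median Elimination [14]. Among $a$ arms and for $\zeta\le1$, it returns a $\zeta$-good arm with probability at least $1-p$, using at most $Ca\zeta^{-2}\log(2/p)$ pulls. Its analysis uses only sub-Gaussian tails.

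**Algorithm 3: BRACKET.** The input is $\eta\in(0,1/32]$.

1. Run ZOOM with $r=2$, margin $\eta$, risk $\delta/(4n)$ and $m_1=\lceil n^{2/3}\rceil$. Let $m_2$ be one more than the number of arms active after round 1. Write $I_2=(y_0,y_0+g)$.
2. Let $\mathcal C$ contain the arms whose first-round estimates are at least $\widehat\mu_*-2\zeta_1$. Put
$$a=|\mathcal C|,\qquad L''=\log\frac8\delta,\qquad \bar t=\frac{2L''}{(1-10\eta)g^2}+\frac3{\eta^2g^2}.$$
3. Repeat the following trial until one returns.
   - Run Median Elimination on $\mathcal C$ with $\zeta=\eta g$ and $p=\eta^2$. Measure its output to accuracy $\eta g$ at risk $\eta^2\delta/8$. Let $v$ be this estimate minus $2\eta g$.
   - For each arm of $\mathcal C$ in turn, draw rewards $X_1,X_2,\dots$ until $Z_t=g\sum_{s\le t}(v+g/2-X_s)$ reaches $L''$. Abandon the trial if these tests together need more than $a\bar t/\eta$ pulls.
   - Return $\widehat x=v-y_0$ and the set accepted by ZOOM.

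**Theorem 4.2.** *BRACKET is δ-PAC for NAME-ε, and on every instance*
$$\mathbb E\tau\le(1+C\eta)\,\frac8{27}\,\frac{n^3L}{\gamma^2}+C_\eta\,\frac{n^3+n^{8/3}L}{\gamma^2}.$$

Theorem 4.1 is proved in Appendix B and Theorem 4.2 in Appendix C.

## 5 Rounds of Adaptivity

An *$r$-round algorithm* samples in at most $r$ batches. It fixes all pulls of a batch before seeing any of their rewards.

**Theorem 5.1.** *Let $n\ge C$ and $1\le r\le\log_2\log_2n$. The minimax sample complexity $\mathcal T_r$ of $r$-round δ-PAC algorithms for SOME-ε satisfies*
$$\frac{c}{2^{10r}\log^2n}\ \le\ \frac{\gamma^2\,\mathcal T_r}{n^{2+1/(2^r-1)}}\ \le\ Cr^3\log\frac n\delta.$$

Since $2^r\le\log_2n$, the two sides differ by a polylogarithmic factor whenever $L$ is polylogarithmic in $n$. One, two and three rounds give the exponents $3$, $7/3$ and $15/7$. The proof is in Appendix D.

## 6 Broader Impacts

A shortlist with no inversions is easier to justify to those left off it. Our results show that this assurance is cheap when few candidates are borderline and expensive when many are. It concerns only the means of the measured scores, and says nothing about bias in those scores. We treat the additive setting, have not optimized lower-order terms, and report no experiments.

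## A Analysis of DART

### A.1 Proof of Lemma 3.1

(i) Let the points be $x_1,\dots,x_m$. For $z\in\mathbb R$, let $y$ be a global maximizer of
$$U_z(y)=\frac g2\sum_i|y-x_i|-\frac12(y-z)^2.$$
The derivative of $U_z$ jumps upward at each $x_i$, so $y$ is none of them. Hence $U_z'(y)=0$, that is,
$$z=F(y):=y-\frac g2\sum_i\operatorname{sign}(y-x_i).$$
In particular $|y-z|\le mg/2$.

Let $d_1\le d_2\le\cdots$ be the distances to the points on the right of $y$. For $d>0$ the terms linear in $d$ cancel, leaving
$$0\ge U_z(y+d)-U_z(y)=g\sum_i(d-d_i)_+-\frac{d^2}2.$$
Take $d=jg$ and bound the sum below by $\sum_{i\le j}(d-d_i)$. This gives $d_1+\dots+d_j\ge j^2g/2$. The left side is symmetric, so $y$ is $g$-spaced.

Thus the image under $F$ of the $g$-spaced points of $I$ contains every $z\in I$ farther than $mg/2$ from both ends. The map $F$ is a translation on each of finitely many intervals, so it cannot increase measure. This proves (i).

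(ii) The entry $D_j$ is at least the average of $D_1,\dots,D_j$, hence at least $j/2$. By convexity,
$$\sum_j\bigl[\phi(j-\tfrac12)-\phi(D_j)\bigr]\ge\sum_j\bigl(-\phi'(D_j)\bigr)\bigl(D_j-j+\tfrac12\bigr),$$
where both sums run over the list. The first factors on the right are nonnegative and nonincreasing. The second factors have nonnegative partial sums. Abel summation shows that the right side is nonnegative. ∎

### A.2 Proof of Theorem 3.2

**Step 0: Correctness of a trial.** Call $S$ *separated* if $\mu_i>\mu_j$ for all $i\in S$ and $j\in A\setminus S$. When $A=\emptyset$, take $S=\emptyset$.

**Claim.** *If the screen is accurate and a trial returns with $S$ separated, its answer is correct.*

Arms of $\widehat G_0$ have $\widehat\mu_i\ge y+4\zeta$, so $\mu_i\ge y+3\zeta$. Arms outside $\widehat G_0\cup A$ similarly have $\mu_i<y-3\zeta$. By the last condition of line 4, $\mu_i\ge y-2\zeta$ on $S$ and $\mu_i\le y+2\zeta$ on $A\setminus S$. So every returned arm is strictly better than every other arm.

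Let $y'$ be the minimum of $y+3\zeta$ and the returned means. The returned set is $\{i:\mu_i\ge y'\}$, and $|y'-y|\le3\zeta$. Since $|\widehat\mu_*-\mu_1|\le\zeta$, we have $\mu_1-y'\in W$. This proves the claim.

If $S$ is not separated, fix one offending pair $i,j$. Then $\overline\mu_i-\overline\mu_j$ has nonpositive mean and variance proxy $1/t_i+1/t_j$. Conditionally on the past, line 5 therefore accepts with probability at most $e^{-L'}=\delta/4$.

**Step 1: The pilot.** The pilot makes an inaccurate measurement with probability at most $\sum_{k\ge0}2^{k+2}\eta^24^{-k}/8=\eta^2$. Since $|A|\le1/g\le1/g^2$, it always uses at most
$$16|A|+C_\eta\sum_{k\ge0}\frac{2^k(k+1)}{4^kg^2}\le\frac{C_\eta}{g^2}$$
pulls, where the first term accounts for rounding.

Suppose the pilot is accurate. Every removed arm has $|\widetilde\mu_i-\mu_i|\le\eta|\widetilde\mu_i-y|$. It is therefore placed on the correct side of $y$, and
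$$(1-2\eta)gD_i\le|\mu_i-y|\le gD_i.\tag{1}$$

**Claim.** *If the screen and the pilot are accurate, and $y$ is $g$-spaced for the means in $A\neq\emptyset$, then the trial reaches line 5.*

An arm that remains in $B$ after level $k$ has $|\mu_i-y|<2^{k-1}g$. By Lemma 3.1(ii), there are at most $2^{k+1}$ such arms, and there are none when $k=0$. So the pilot ends with $B=\emptyset$. The upper bound in (1) makes both lists sparse. The last condition of line 4 holds because each arm is on the correct side of $y$ and the screen is accurate. This proves the claim.

**Step 2: The verification.** On $[\frac12,\infty)$, the function
$$\frac2{f(D)}=\frac{2}{(D+\frac12-\frac1{\sqrt2})(D+\frac12+\frac1{\sqrt2})}$$
is positive, decreasing and convex. Also $f(j-\frac12)=j^2-\frac12$. Line 5 is reached only with sparse lists, so Lemma 3.1(ii) gives
$$\sum_{i\in A}t_i\le\frac{\kappa L'+C_\eta}{h^2}\le\frac{(\kappa L'+C_\eta)|A|^2}{(1-16\eta)^2\gamma^2}.\tag{2}$$

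**Claim.** *After an accurate pilot, line 5 rejects with probability at most $\eta^2$.*

We have $\mathbb P(|\overline\mu_i-\mu_i|>\eta gD_i)\le2\exp(-\frac12\eta^2C_0\sqrt{D_i})$. By sparsity and the choice of $C_0$, these probabilities sum to at most $\eta^2$. If none of these events occurs, (1) places each $\overline\mu_i$ on its proposed side of $y$, at distance at least $hD_i$. Moreover,
$$(D_i+D_j)^2-f(D_i)-f(D_j)=2(D_i-\tfrac12)(D_j-\tfrac12)\ge0.$$
Hence, for $i\in S$ and $j\in A\setminus S$,
$$\overline\mu_i-\overline\mu_j\ge h\sqrt{f(D_i)+f(D_j)}\ge\sqrt{2L'(1/t_i+1/t_j)}.$$
This proves the claim.

**Step 3: Combining the trials.** A screen is inaccurate with probability at most $p_0=\eta^2\delta/n$. The point $y$ is drawn from an interval of length $(1-12\eta)\gamma$, while $|A|g=(1-13\eta)\gamma$. By Lemma 3.1(i), $y$ is $g$-spaced with probability at least $\eta$. So each trial returns with probability at least $(1-p_0)\eta(1-2\eta^2)\ge\eta/2$.

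The trials are independent and identically distributed, so their expected number is at most $2/\eta$. A trial runs a rejecting verification with probability at most $2\eta^2$. By Wald's identity, the expected number of verifications is at most $1+4\eta$. Step 0 now bounds the error probability by
$$2p_0/\eta+(1+4\eta)\delta/4\le\delta.$$

Each screen costs at most $C_\eta n\log(n/\delta)/\gamma^2$. After an accurate screen, $A\subset G_{\epsilon+\gamma}\setminus G_\epsilon$. The pilot then costs at most $C_\eta b^2/\gamma^2$, and (2) holds with $|A|\le b$. After an inaccurate screen, the rest of the trial costs at most $C_\eta n^2L/\gamma^2$, which contributes at most $C_\eta nL/\gamma^2$ in expectation. Summing with Wald's identity gives the stated bound.

**Step 4: Known $\mu_1$.** Use $f(D)=D^2$. In line 5, accept if every $\overline\mu_i$ is on its proposed side of $y$ at distance at least $\sqrt{2L'/t_i}$. Whenever a trial returns, report $\widehat x=\mu_1-y$.

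A proposal $S\ne\{i\in A:\mu_i\ge y\}$ is accepted with probability at most $\delta/4$. Any other proposal gives a correct answer after an accurate screen. The claim in Step 2 still holds, because $hD_i\ge\sqrt{2L'/t_i}$. In (2), $\kappa$ is replaced by $4\sum_{j\ge1}(j-\frac12)^{-2}=2\pi^2$. Steps 1 and 3 are unchanged. ∎

## B Proofs of the lower bounds, Theorems 2.1 and 4.1

All rewards in this appendix are Gaussian with variance one. For integers $a\ge1$ and $N\ge J\ge1$, put $g=\gamma/N$. The *ladder* has $a$ top arms of mean $0$, and *rungs* $j=1-J,\dots,N+J$ of mean $-\epsilon-jg$. Thus $n=a+N+2J$, and $\mu_1=0$ because $\gamma\le\epsilon$.

For $x\in W$, the set $G_x$ consists of the top arms and the rungs $j\le k$, where $k=\lfloor(x-\epsilon)/g\rfloor\in\{0,\dots,N\}$. We call this set *cut $k$*.

### B.1 Proof of Theorem 2.1

**Step 1: A change of measure for classes of answers.**

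**Lemma B.1.** *Suppose the correct answers on an instance $\mu$ are divided into $p$ classes. Suppose that for each class there are finitely many instances $\mu+z_\lambda$, on each of which every answer in the class is wrong, and weights $q_\lambda\ge0$ with*
$$\sum_\lambda q_\lambda\ge K,\qquad \frac12\sum_\lambda q_\lambda z_{\lambda,i}^2\le g^2\quad\text{for every arm }i.$$
*If $\theta,\rho>0$ satisfy $\theta+\sqrt{2\theta/\rho}<L+\log\rho$, then every δ-PAC algorithm has $\mathbb E_\mu\tau\ge(1-\delta-p\rho)K\theta/g^2$.*

*Proof.* Put $t=K\theta/g^2$ and fix a class. Let $E$ be the event that the algorithm stops by time $t$ with an answer in that class. Suppose $\mathbb P_\mu(E)\ge\rho$.

Let $i_s$ be the arm pulled at time $s$, and let $\xi_s$ be its reward minus $\mu_{i_s}$. The log-likelihood ratio of $\mu$ to $\mu+z_\lambda$ is
$$\Lambda_\lambda=\sum_{s\le\tau\wedge t}\bigl(z_{\lambda,i_s}^2/2-z_{\lambda,i_s}\xi_s\bigr).$$
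Correctness gives $\delta\ge\mathbb E_\mu[\mathbf 1_Ee^{-\Lambda_\lambda}]$. By Jensen's inequality, $\mathbb E_\mu[\Lambda_\lambda\mid E]\ge L+\log\rho$.

Average over $\lambda$ with weights proportional to $q_\lambda$. The quadratic terms contribute at most $\theta$. The linear terms form a stopped martingale $M$. Its coefficients have squares at most $2g^2/K$, by Jensen's inequality, so $\mathbb E_\mu M^2\le2\theta$. Cauchy–Schwarz gives $\mathbb E_\mu[M\mid E]\le\sqrt{2\theta/\rho}$, which contradicts the hypothesis.

Hence each class has $\mathbb P_\mu(E)<\rho$, and $\mathbb P_\mu(\tau\le t)\le\delta+p\rho$. ∎

**Step 2: Alternatives for SOME-ε.** Take $a=1$ and classify the cuts by $k\bmod2J$, so $p=2J$. Within one class, the blocks of rungs $\{k+1-J,\dots,k+J\}$ are disjoint. Each alternative makes the same change in all these blocks. Write $u_j=j^2-\frac12$.

- One alternative moves rungs $k$ and $k+1$ toward each other by $g/2$ each. Its weight is $q_1=8-2\sum_{j=2}^Ju_j^{-2}>0$.
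- For each $2\le j\le J$, one alternative moves rungs $k$ and $k+j$ toward each other, by $g/(2j)$ and $u_jg/j$ respectively. Its mirror image does the same to rungs $k+1$ and $k+1-j$. Each has weight $q_j=2j^2/u_j^2$.

Each alternative keeps $\mu_1=0$ and ties an accepted rung with a rejected one. So every cut in the class becomes wrong.

The $j$-th rung from the cut, for $j\ge2$, is moved by exactly one alternative, and $\frac12q_j(u_jg/j)^2=g^2$. For each of rungs $k$ and $k+1$, the corresponding sum is
$$\frac{q_1g^2}8+\sum_{j=2}^J\frac{q_jg^2}{8j^2}=g^2.$$
The total weight is
$$K_J=q_1+2\sum_{j=2}^Jq_j=8+\sum_{j=2}^J\frac{4j^2-2}{u_j^2}=4\sum_{j=1}^J\frac1{u_j},$$
which tends to $\kappa$.

**Step 3: Alternatives for NAME-ε with $\mu_1$ known.** Again take $a=1$. Write $\widehat x=\epsilon+(k+\varphi)g$ with $k$ an integer and $\varphi\in[0,1)$. Classify answers by $k\bmod2J$ and $\lfloor J\varphi\rfloor$, so $p=2J^2$. Let $\varphi_0$ be the midpoint of a class's range of $\varphi$.

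For each $j\in\{1-J,\dots,J\}$, one alternative changes the gap of rung $k+j$ in every block. The new gap is $\epsilon+(k+\varphi_0+1/J)g$ if $j\le0$, and $\epsilon+(k+\varphi_0-1/J)g$ if $j\ge1$. This keeps $\mu_1=0$ and carries a rung across the threshold of every answer in the class.

The displacement is $(|j-\varphi_0|+1/J)g$, so the weight $2(|j-\varphi_0|+1/J)^{-2}$ is admissible. Pairing $j$ with $1-j$ and using convexity, the total weight is at least
$$K_J'=4\sum_{j=1}^J\bigl(j-\tfrac12+\tfrac1J\bigr)^{-2},$$
which tends to $2\pi^2$.

**Step 4: Choosing the parameters.** For (a), use Step 2 with $J=1$. Then $K=8$, $p=2$ and $N=n-3$. Since $L\ge\log16$, Lemma B.1 applies with $\rho=1/4$ and $\theta=L/100$. It gives $\mathbb E\tau\ge\frac7{16}\cdot\frac8{100}L/g^2\ge L/(30g^2)$.

For (b), fix a large $J$ and a small $\eta'>0$. Take $\rho=\eta'/p$ and $\theta=(1-\eta')L$. The hypothesis of Lemma B.1 holds once $L$ exceeds a constant that depends only on $J$ and $\eta'$. For $n\ge3J+1$ we obtain
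$$\mathbb E\tau\ge(1-\delta-\eta')(1-\eta')\,K\,\frac{(n-1-2J)^2L}{\gamma^2},$$
with $K=K_J$ or $K=K_J'$. This proves both statements. ∎

### B.2 Proof of Theorem 4.1

Take the ladder with $a=\lfloor n/3\rfloor$, $J=1$ and $N=n-a-2$. Raise one top arm $i$ by $g$. For every $x\in W$, this removes rung $\lfloor(x-\epsilon)/g\rfloor$ from $G_x$. So no answer is correct on both instances.

By [15, Lemma 1], the expected numbers of pulls, weighted by the armwise Kullback–Leibler divergences, sum to at least the binary divergence between the two probabilities of any event determined at stopping. Apply this to the event that the answer is correct for the ladder. If $T_i$ counts the pulls of arm $i$, then
$$\frac{g^2}2\,\mathbb E T_i\ge\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}.$$
Summing over the $a$ top arms gives the result. ∎

## C Proof of Theorem 4.2

**Step 0: Correctness of ZOOM.**

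**Lemma C.1.** *Suppose all measurements of ZOOM are accurate and no arm is active after round $r$. Then for every $y\in I_r$, we have $\mu_1-y\in W$ and the accepted set is $G_{\mu_1-y}$.*

*Proof.* We have $|\widehat\mu_*-\mu_1|\le\zeta_1$, so trimming ensures $I_1\subset\mu_1-W$. An arm accepted in round $k$ has mean at least $\sup I_k$. An arm rejected in round $k$ has mean at most $\inf I_k$. The intervals are open and nested, which gives the claim. ∎

In BRACKET, the second round has more pieces than active arms, so no arm remains active. With probability at least $1-\delta/2$, all measurements of ZOOM are accurate, and then $\mathcal C$ contains a best arm. Let $\mu_{\mathcal C}$ be the largest mean in $\mathcal C$. On this event, Lemma C.1 shows that the answer is correct whenever $v<\mu_{\mathcal C}<v+g$.

**Step 1: The length of the hole.** Since $2\zeta_1<\epsilon$, the first-round estimates of arms in $\mathcal C$ lie outside $I_0$. Hence $m_2\le1+(n-a)/m_1$, and
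$$g=\frac{(1-2\eta)^2\gamma}{m_1m_2}\ge\frac{(1-2\eta)^2\gamma}{n+m_1-a}.$$
Maximizing $a(n+m_1-a)^2$ over $a\in[0,n]$ gives, on every outcome,
$$\frac a{g^2}\le\frac4{27}\cdot\frac{(n+m_1)^3}{(1-2\eta)^4\gamma^2}.\tag{3}$$
The two rounds of ZOOM use at most
$$C_\eta\Bigl(nm_1^2+\frac n{m_1}(n+m_1)^2\Bigr)\frac{\log(n/\delta)}{\gamma^2}\le C_\eta\frac{n^{7/3}\log(n/\delta)}{\gamma^2}$$
pulls.

**Step 2: The error of one trial.** Condition on the output of ZOOM. If the measurement defining $v$ is accurate, then $v<\mu_{\mathcal C}$. If $\mu_{\mathcal C}\ge v+g$, then $e^{Z_t}$ is a nonnegative supermartingale for the best arm of $\mathcal C$. By Ville's inequality, that arm's test ends with probability at most $e^{-L''}=\delta/8$. So a trial returns a $v$ with $\mu_{\mathcal C}\notin(v,v+g)$ with probability at most $\delta/4$.

**Step 3: The cost of one trial.** With probability at least $1-2\eta^2$, Median Elimination succeeds and the measurement is accurate. Then $\mu_{\mathcal C}\le v+4\eta g$, so every arm's test has $\mathbb EZ_t\ge(\frac12-4\eta)g^2t$. For $t\ge t_0:=2L''/((1-10\eta)g^2)$, this mean exceeds $L''$ by at least $\eta g^2t$. Therefore
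$$\mathbb P(Z_t<L'')\le\exp(-\eta^2g^2t/2).$$
Each test then has expected length at most $t_0+1+2/(\eta g)^2\le\bar t$. By Markov's inequality, the cap is exceeded with conditional probability at most $\eta$.

So a trial returns with probability at least $1-2\eta$. Its tests use at most $a\bar t+2\eta^2\cdot a\bar t/\eta=(1+2\eta)a\bar t$ pulls in expectation. Computing $v$ uses at most $C_\eta(a+L)/g^2$ pulls.

**Step 4: Combining the bounds.** The expected number of trials is at most $1/(1-2\eta)\le2$. The total error probability is therefore at most $\delta/2+2\cdot\delta/4=\delta$. The trials use at most
$$(2+C\eta)\frac{aL}{g^2}+C_\eta\frac{a+L}{g^2}$$
pulls in expectation. Now apply (3), the bound $g^{-2}\le Cn^2/\gamma^2$, and $(n+m_1)^3\le n^3+Cn^{8/3}$. Adding the cost of ZOOM gives the theorem. ∎

## D Proof of Theorem 5.1

In both parts, $M_k=m_1\cdots m_k$ and $M_0=1$.

### D.1 Upper bound

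Let $R=n^{1/(2^r-1)}$, which is at least $2$. Run ZOOM with margin $1/(4r)$, risk $\delta/(nr)$ and $m_k=\lfloor R^{2^{r-k}}\rfloor+1$. At most $n/M_k$ arms are active after round $k$, and $M_r>n$. By Lemma C.1, the algorithm is δ-PAC.

Since $\prod_{j\ge0}(1+R^{-2^j})=1/(1-1/R)\le2$, we have $M_km_k\le4R^{2^r}=4nR$. Also $\zeta_k\ge\gamma/(8rM_k)$. Round $k$ therefore uses at most
$$\frac n{M_{k-1}}\cdot\frac{Cr^2M_k^2}{\gamma^2}\log\frac n\delta\le\frac{Cr^2n^2R}{\gamma^2}\log\frac n\delta$$
pulls. Summing over the $r$ rounds gives the bound. ∎

### D.2 Lower bound

Set
$$M=\frac n{64\cdot8^r\log n},\qquad R=M^{1/(2^r-1)},\qquad m_k=\lfloor R^{2^{r-k}}\rfloor,\qquad T=\frac{nMR}{128\cdot16^r\gamma^2}.$$
For large $n$ we have $M\ge1$. For $0\le k\le r$, define
$$w_k=\frac{4\gamma}{M_k},\qquad n_k=\frac{n}{8\cdot2^r4^kM_k}.$$
The inequalities $M_r\le M$ and $M_km_k\ge2^{-k-1}MR$ give
$$n_r\ge8\log n,\qquad Tw_k^2\le n_{k-1}/2\quad(1\le k\le r).\tag{4}$$

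Suppose an $r$-round δ-PAC algorithm has $\mathbb E\tau\le T/4$ on every instance. Halt it, with an arbitrary answer, before any round that would take its total above $T$. It then succeeds with probability at least $11/16$ on every instance. We construct a random Gaussian instance on which this is impossible.

**Step 1: A random instance.** Form two families of $\lfloor(n-1)/2\rfloor$ arms each, and give the remaining arms mean $0$. In the first family, the gaps $\Delta_i=-\mu_i$ are independent and uniform on $[\epsilon-\gamma,\epsilon+3\gamma)$. In the second, they are independent and uniform on the same interval shifted by $w_r/2$.

Divide each family's interval into nested *cells*, with width $w_k$ at level $k$. Because of the shift, every $x\in W$ lies in the closed middle half of a level-$r$ cell of one of the families.

**Step 2: Hiding positions within cells.** Give each arm a tape of rewards. Put $t_0=0$ and $t_k=\lfloor w_k^{-2}\rfloor$ for $k\ge1$. Let *segment $k$* consist of entries $t_{k-1}+1,\dots,t_k$, and let $s\le w_k^{-2}$ be its length.

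The density of this segment is log-concave in the mean. Its infimum over a level-$k$ cell is therefore the minimum of the two endpoint densities. That minimum has integral
$$2\Phi(-w_k\sqrt s/2)\ge2\Phi(-1/2)>1/2,$$
where $\Phi$ is the standard normal distribution function.

We may thus generate each segment by tossing a fair coin. On heads, draw from the normalized minimum, which depends only on the cell. On tails, draw from the residual law. Call an arm of the two families *hidden* if all $r$ of its coins show heads. This has probability $2^{-r}$, independently across arms and of the means.

Let $S_0$ be the set of hidden arms. Let $S_k$ contain the arms of $S_{k-1}$ that receive at most $t_k$ pulls in rounds $1,\dots,k$. Let $\mathcal G_k$ be generated by:

- the algorithm's random seed, all coins, and the sets $S_0,\dots,S_k$;
- the means and full tapes of the arms outside $S_k$;
- the level-$k$ cells and first $k$ segments of the arms in $S_k$.

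The first $k$ rounds are $\mathcal G_k$-measurable. Hence so is the allocation in round $k+1$, and so is $S_{k+1}$.

**Claim.** *Given $\mathcal G_k$, the gaps of the arms in $S_k$ are independent and uniform on their level-$k$ cells.*

We use induction, including in the hypothesis that the unrevealed segments are still generated independently as above. The case $k=0$ is immediate. Passing to $\mathcal G_{k+1}$ fully reveals a $\mathcal G_k$-measurable set of arms, which does not affect the others. For each remaining arm it reveals the next cell, and a segment whose law depends only on that cell. This proves the claim.

**Step 3: Every cell keeps many hidden arms.** Let $E_k$ be the event that each level-$k$ cell contains at least $n_k$ arms of $S_k$ from its own family. At level $0$, the two counts are binomial with mean at least $2n_0$.

Suppose $E_{k-1}$ holds. At most $Tw_k^2$ arms ever receive more than $t_k$ pulls. By (4), each level-$(k-1)$ cell therefore contains at least $n_{k-1}/2$ arms of $S_k$. By the claim, given $\mathcal G_{k-1}$, the count in each level-$k$ cell is binomial with mean at least $n_{k-1}/(2m_k)=2n_k$.

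By the Chernoff bound, such a count is below $n_k$ with probability at most $e^{-n_k/4}\le n^{-2}$. Each level has at most $2n$ cells, so $\mathbb P(E_r^c)\le2(r+1)/n$.

**Step 4: No cut is safe.** Condition on $\mathcal G_r$, which determines the output $\widehat G$, and suppose $E_r$ holds. Fix a level-$r$ cell and consider its arms in $S_r$. If $\widehat G=G_x$ for an $x$ in the middle half of this cell, then none of those arms that is accepted has its gap in the last quarter of the cell. Likewise, none that is rejected has its gap in the first quarter. By the claim, this has probability at most $(3/4)^{n_r}\le n^{-2}$.

A union bound over the cells shows that the algorithm succeeds with probability at most $2(r+2)/n$. For large $n$ this is less than $11/16$, a contradiction. Hence $\mathcal T_r\ge T/4$. Finally,
$$MR=M^{1+1/(2^r-1)}\ge\frac{n^{1+1/(2^r-1)}}{(64\cdot8^r\log n)^2},$$
which gives the stated lower bound. ∎
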